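\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Rad}{\hat{\mathfrak R}}
\DeclareMathOperator{\sign}{sign}

\title{Why Do Residuals Generalize? Sign Sketches Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Liu and Tao gave a margin-based generalization bound for ResNet. Their proof, like its later simplifications, covers each weight matrix by Maurey's lemma, assembles the covers layer by layer, and applies Dudley's entropy integral. This paper gives a shorter proof that builds no cover. Each weight matrix is replaced, independently of the others, by an unbiased sketch made of signs of Gaussian projections. A variance computation shows that the sketches determine the output approximately, and the Cauchy--Schwarz inequality then bounds the Rademacher complexity. The argument applies to any arrangement of residual connections. It yields the ResNet bound with no loss in the constants, once a margin factor missing from the printed statement is restored. For chain-like networks of depth $L$, it also improves the bound of Bartlett, Foster and Telgarsky by a factor of up to $\sqrt L$.
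\end{abstract}

\section{Introduction}

Residual connections have been a standard part of deep neural networks since ResNet \cite{resnet}. They add many routes from the input to the output, so one might expect them to make overfitting easier. He, Liu and Tao \cite{hlt} showed that residual networks nevertheless obey the same kind of norm-based guarantee as chain-like ones. Their main result \cite[Theorem 2]{hlt} bounds the generalization error of ResNet on $n$ examples by a multiple of $\sqrt R\log n/n$ plus a confidence term. Here $R$ has one summand for each weight matrix, and it is $\mathcal O(n)$ for bounded inputs.

The shortest proofs we know of such bounds \cite{graf,hsu} keep the three stages of \cite{bft,hlt}. First, the outputs of one matrix on a given input are covered. Second, since that cover depends on the input, it is rebuilt for every element of the cover of the preceding layers, and the covers are combined along the network. Third, Dudley's integral turns covering numbers into Rademacher complexity.

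We show that the covers can be dispensed with. Gaussian vectors are drawn in advance, and a matrix is described by a stream of symbols. Each symbol names a row and gives the sign of its inner product with the next Gaussian vector. This description is accurate in mean square for every input, so it need not be adapted to the preceding layers. We apply it to the network that correlates best with the Rademacher signs:
\begin{quotation}
{\it About $t$ symbols determine the output of the network up to squared error $\mathcal O(1/t)$, but explain only $\mathcal O(t)$ of the variance of the signs. Hence each multiplication of $t$ by a constant contributes $\mathcal O(1)$ to the correlation.}
\end{quotation}
The first stage thus becomes a Gaussian identity, the second a recursion for one number per vertex, and the third a single displayed inequality. The only results from learning theory that we quote are symmetrization and McDiarmid's inequality.

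Section \ref{sec:related} discusses earlier work and the origin of our ingredients. Sections \ref{sec:prelim} and \ref{sec:framework} fix the setting. Section \ref{sec:results} states the results, including the corrections that the statement in \cite{hlt} requires. All proofs are in Section \ref{sec:proofs}, with the main argument in Sections \ref{sec:single}--\ref{sec:mainproof}. Section \ref{sec:conclusion} closes with two questions.

\section{Related Works}
\label{sec:related}

Bartlett et al.\ prove the spectrally-normalized margin bound for chain-like networks \cite{bft}, using Maurey's method \cite{pisier} and Dudley's integral \cite{dudley}. They ask whether their bound can be proved without covering numbers. He et al.\ extend their argument to residual networks \cite{hlt}. Our proof uses no covering number, although it does count messages.

Wei and Ma \cite{weima}, Hsu et al.\ \cite{hsu}, and Graf et al.\ \cite{graf} carry the covering argument to general computation graphs. Hsu et al.\ simplify the single-matrix cover, and Graf et al.\ reduce the assembly to one rule for sums and one for compositions. We borrow from \cite{hsu} the projection of hidden activations onto a ball.

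Neyshabur et al.\ give a short PAC-Bayesian argument that perturbs the matrices independently \cite{nbs}. Its conclusion is weaker than that of \cite{bft} and contains the square root of the width. Arora et al.\ compress matrices by random projections whose randomness is fixed in advance and is not counted in the description \cite{arora}. We use that device too. Their bound is for the compressed network.

Daniely and Granot describe networks with smooth activations by short unbiased random sketches \cite{dg}. Shamir treats Lipschitz activations under Frobenius constraints, using that zero-mean errors add in squares and that bias after an activation is harmless \cite{shamir}. These two works are the closest to ours in method, and we use both ideas. They study other norm constraints, and both pass from sketches to covers and then to Dudley's bound.

Averaging independent samples is Maurey's idea. The Gaussian sign identity is familiar from one-bit compressed sensing \cite{pv} and quantization \cite{qjl}. Lemma \ref{lem:signs} is a form of the classical level-one inequality \cite{talagrand}. Our last step is a martingale form of chaining, related to the information-theoretic chaining of \cite{aav,ztl}. The contribution here is the combination of these tools into a direct proof, and the resulting dependence on depth.

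\section{Preliminary}
\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\|A\|_\sigma$ for the spectral norm, and $\|A^T\|_{2,1}$ for the sum of the Euclidean norms of the rows of $A$. Logarithms are natural, and $\mathbf e_j$ is the $j$-th coordinate vector.

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of $(x,y)\in\mathbb R^{n_0}\times\{1,\dots,k\}$, where $k\ge2$. Let $X$ be the matrix with columns $x_1,\dots,x_n$. For $\lambda>0$, the {\it margin} and the {\it ramp loss} of a score vector $z\in\mathbb R^k$ are
\[
\mathcal M(z,y)=\min_{j\ne y}\langle \mathbf e_y-\mathbf e_j,z\rangle,\qquad
\ell_\lambda(z,y)=\min\{1,\max\{0,1-\mathcal M(z,y)/\lambda\}\}.
\]
Thus $\ell_\lambda$ is $(\sqrt2/\lambda)$-Lipschitz in $z$, and it equals $1$ on a misclassified example. For a class $\mathcal H$ of networks, the {\it empirical ramp risk} and the {\it empirical Rademacher complexity} are
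\[
\hat{\mathcal R}_\lambda(F)=\frac1n\sum_{l=1}^n\ell_\lambda(F(x_l),y_l),\qquad
\Rad=\frac1n\,\E_\xi\sup_{F\in\mathcal H}\sum_{l=1}^n\xi_l\,\ell_\lambda(F(x_l),y_l),
\]
where $\xi$ is uniform on $\{-1,1\}^n$. We need two standard facts. Their short proofs are in Section \ref{sec:standard}.

\begin{lemma}
\label{lem:margin}
For $\delta\in(0,1)$, with probability at least $1-\delta$, every $F\in\mathcal H$ satisfies
\[
\Pr\{\arg\max_jF(x)_j\ne y\}\le\hat{\mathcal R}_\lambda(F)+2\Rad+3\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
\end{lemma}

\begin{lemma}
\label{lem:signs}
If a random variable $c$ takes at most $K$ values, then $\E\|\E[\xi\mid c]\|^2\le2\log K$.
\end{lemma}

\section{Stem-Vine Framework}
\label{sec:framework}

In the terminology of \cite{hlt}, the {\it stem} of a network is a chain of weight matrices and nonlinearities. A {\it vine} is another such chain, possibly the identity, which starts at a vertex of the stem and whose output is added at a later vertex.

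We use only the fact that the vertices can be evaluated in order. The input vertex carries $X$. Every other vertex $v$ carries a matrix $F_v$, obtained from earlier vertices $u$ in one of three ways:
\begin{center}
\begin{tabular}{lll}
\toprule
Operation & Value $F_v$ & Radius $r_v$\\
\midrule
weight matrix $A_i$ & $A_iF_u$ & $(s_i^2r_u^2+\tau_i^2)^{1/2}$\\
fixed $\rho$-Lipschitz nonlinearity $\sigma$ & $\sigma(F_u)$, column by column & $\rho\,r_u$\\
junction & $\sum_uF_u$ & $\sum_ur_u$\\
\bottomrule
\end{tabular}
\end{center}
The last vertex carries $F(X)$. The matrices $A_1,\dots,A_m$ of the stem and the vines are numbered together, and each is used once. The class $\mathcal H$, assumed nonempty, consists of the networks with
\begin{equation}
\label{eq:class}
\|A_i\|_\sigma\le s_i,\qquad\|A_i^T-M_i^T\|_{2,1}\le b_i\qquad(1\le i\le m),
\end{equation}
for fixed reference matrices $M_i$. All the constants $s_i,b_i,\rho$ are positive. Let $W\ge2$ be the largest width, and put $\Lambda=\log(2W^2)$, so that $\Lambda>2$. Let $B_i>0$ bound the norm $\|F_u\|$ of the input of $A_i$ over all of $\mathcal H$.

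The last column of the table tracks errors. Choose any {\it tolerances} $\tau_1,\dots,\tau_m>0$, start with radius $0$ at the input, and let $r$ be the radius at the last vertex. Define
\begin{equation}
\label{eq:R}
S=\sum_{i=1}^m\frac{b_i^2B_i^2}{\tau_i^2},\qquad R=r^2S\Lambda .
\end{equation}

\section{Generalization Bound}
\label{sec:results}

We first state the properties of the sketch and the bound they give for every stem-vine network. We then specialize to ResNet and record two supplements.

\subsection{Sketching Bound for Deep Neural Networks with Residuals}

\begin{lemma}[Sketching Bound]
\label{lem:sketch}
Fix $X$. There is a random element $\Omega$, common to all of $\mathcal H$, and a randomized encoding of each $F\in\mathcal H$ by messages $c_t$, $t\ge0$, with the following properties.
\begin{enumerate}
\item[(i)] The message $c_t$ consists of the first $N_t$ symbols of one infinite word over an alphabet of size $2W+1\le e^\Lambda$. The length $N_t$ is determined by $\Omega$, and $\E N_t=t$.
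\item[(ii)] From $(\Omega,c_t)$ alone one can compute a matrix $\hat F_t$ such that
\[
\E\|\hat F_t-F(X)\|^2\le\frac{\pi R}{2\Lambda t}\quad(t>0),\qquad
\|\hat F_0-F(X)\|^2\le\frac{e\pi R}{2\Lambda}.
\]
\end{enumerate}
\end{lemma}

\begin{theorem}[Generalization Bound for Stem-Vine Networks]
\label{thm:general}
Let $n\ge3$, $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $F\in\mathcal H$ satisfies
\[
\Pr\{\arg\max_jF(x)_j\ne y\}\le\hat{\mathcal R}_\lambda(F)+\frac{7\sqrt R\,\log n}{\lambda n}+3\sqrt{\frac{\log(1/\delta)}{2n}},
\]
simultaneously for all choices of the bounds $B_i$ and tolerances $\tau_i$ in \eqref{eq:R}.
\end{theorem}

In particular, $B_i$ may be the supremum of the input norms on the observed sample. If this supremum is zero, pass to the limit.

\subsection{Generalization Bound for ResNet}

The $34$-layer ResNet has stem $(A_1,\sigma_1,\dots,A_{33},\sigma_{33},\sigma_{34},A_{34},\sigma_{35})$. For $1\le j\le16$, a vine bypasses the block $(A_{2j},\sigma_{2j},A_{2j+1},\sigma_{2j+1})$. The vines with $j\in\{4,8,14\}$ consist of one matrix each, and the other thirteen are identities. Thus $m=37$.

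He et al.\ attach a number $\hat\varepsilon_v$ to each vertex. These numbers are multiplied by $1+s_i$ at $A_i$, multiplied by $\rho$ at a nonlinearity, and added at a junction. They are normalized to equal $1$ at the output, so the value at the input is $1/\bar\alpha$ in the notation of \cite{hlt}. Their complexity has the form
\begin{equation}
\label{eq:Rsource}
\log(2W^2)\sum_{i=1}^{37}\frac{b_i^2B_i^2}{\hat\varepsilon_{v(i)}^{\,2}},
\end{equation}
and two choices of the vertex $v(i)$ occur in their paper.
\begin{itemize}
\item Their error recursion takes $v(i)$ to be the input of $A_i$. We then call \eqref{eq:Rsource} $R_{\rm in}$.
\item Their printed statement takes $v(i)$ to be the end of the layer. For a stem matrix, this is the vertex after the next nonlinearity, including any vine added there. For a vine matrix, it is the output of that matrix. We then call \eqref{eq:Rsource} $R_{\rm out}$.
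\end{itemize}
As their proof requires, we read the distance to $M_i$ in the $(2,1)$ norm and the activation norms as suprema over the class.

\begin{theorem}[Generalization Bound for ResNet; {\cite[Theorem 2]{hlt}}]
\label{thm:resnet}
Let $R_*=R_{\rm in}$, with arbitrary Lipschitz constants, or let $R_*=R_{\rm out}$, with all Lipschitz constants equal to $1$. For $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $F\in\mathcal H$ satisfies
\begin{equation}
\label{eq:resnet}
\Pr\{\arg\max_jF(x)_j\ne y\}\le\hat{\mathcal R}_\lambda(F)+\frac8{n^{3/2}}+\frac2\lambda\cdot\frac{36}n\sqrt{R_*}\log n+3\sqrt{\frac{\log(1/\delta)}{2n}}.
\end{equation}
For $R_{\rm in}$, the constant $2\cdot36$ can be replaced by $7$.
\end{theorem}

This differs from the statement printed in the arXiv version of \cite{hlt} in two ways. That statement omits the usual Lipschitz factor $2/\lambda$ of the loss, and it uses $R_{\rm out}$ for arbitrary Lipschitz constants. Each of these makes it false, as Section \ref{sec:counter} shows.

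\subsection{Covering Bound for Deep Neural Networks with Residuals}

The covering bounds through which \cite{hlt} reaches Theorem \ref{thm:resnet} play no part in our proof. We record them for completeness. Write $\mathcal N(T,\varepsilon)$ for the least size of an $\varepsilon$-cover of $T$ with centers in $T$, and put $\mathcal H(X)=\{F(X):F\in\mathcal H\}$.

Call each stem matrix and each whole vine a {\it unit}, and give unit $i$ a radius $\varepsilon_i>0$. Let $\mathcal N_i$ be the supremum, over the inputs that the network can feed to this unit, of the $\varepsilon_i$-covering number of its set of outputs. Let $\kappa_i$ be the sum, over the paths from its output to the last vertex, of the product of the constants $s$ and $\rho$ along the path.

\begin{proposition}[Covering Bounds]
\label{prop:cover}
\leavevmode
\begin{enumerate}
\item[(a)] $\mathcal N(\mathcal H(X),\sum_i\kappa_i\varepsilon_i)\le\prod_i\mathcal N_i$, even without the second constraint in \eqref{eq:class}.
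\item[(b)] $\log\mathcal N(\mathcal H(X),\varepsilon)\le16\pi R/\varepsilon^2+\log4$ for every $\varepsilon>0$.
\end{enumerate}
\end{proposition}

Part (a) is \cite[Theorem 1]{hlt} with its radius made explicit. If the covers of the units have arbitrary centers, moving the centers into the sets at most doubles that radius. The proof of (a) is a short form of the argument in \cite{bft,weima}, and we claim no novelty for it. Part (b) comes from the sketch. It has the form of \cite[Lemma 4]{hlt}, with worse absolute constants.

\subsection{Practical Implementation}

Define the {\it gain} $p_v$ to be $1$ at the input, multiplied by $s_i$ at $A_i$, multiplied by $\rho$ at a nonlinearity, and added at a junction. The gain $P$ of the last vertex is the usual Lipschitz bound for the network.

\begin{corollary}
\label{cor:norm}
If every nonlinearity fixes $0$, then Theorem \ref{thm:general} holds with $\sqrt R$ replaced by
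\[
\|X\|\,P\,\sqrt{\log(2W^2)}\;\sum_{i=1}^m\frac{b_i}{s_i}.
\]
\end{corollary}

The quantities to regularize are therefore the gain and the total relative distance to the reference matrices. The position of a matrix, in the stem or in a vine, matters only through $P$. An identity vine adds nothing to the sum, although it does increase $P$.

For a chain of $L$ layers, $P=\prod_i\rho_is_i$, and the bound of \cite{bft} has $\big(\sum_i(b_i/s_i)^{2/3}\big)^{3/2}$ in place of our sum. That expression is never smaller, and it is $\sqrt L$ times larger when the ratios are equal.

\section{Proofs}
\label{sec:proofs}

We sketch one matrix, then the network, and then prove Theorems \ref{thm:general} and \ref{thm:resnet}. The standard lemmas and the supplements follow.

\subsection{Sketch of a Single Weight Matrix}
\label{sec:single}

Let $A-M$ have rows $a_j^T$, with $\sum_j\|a_j\|\le b$. Draw a standard Gaussian vector $g$. Independently, pick row $j$ with probability $\|a_j\|/b$ and form the {\it symbol} $z=\sign\langle a_j,g\rangle\,\mathbf e_j$. With the remaining probability, put $z=0$. There are at most $2W+1$ possible symbols.

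Splitting $g$ along and orthogonally to a vector $a\ne0$ gives $\E[\sign\langle a,g\rangle\,g]=\sqrt{2/\pi}\,a/\|a\|$. Hence $Y=\sqrt{\pi/2}\;b\,zg^T$ satisfies, for every fixed matrix $H$,
\[
\E Y=A-M,\qquad\E\|YH\|^2\le\frac\pi2b^2\,\E\|g^TH\|^2=\frac\pi2b^2\|H\|^2 .
\]
Let $\hat A=M+\nu^{-1}(Y_1+\dots+Y_N)$, where the $Y_l$ are independent copies of $Y$ and $N$ is an independent Poisson variable of mean $\nu>0$. Since $N$ has mean and variance $\nu$, conditioning on $N$ gives
\begin{equation}
\label{eq:single}
\E\hat A=A,\qquad\E\|(\hat A-A)H\|^2=\frac{\E\|YH\|^2}{\nu}\le\frac{\pi b^2\|H\|^2}{2\nu}.
\end{equation}

\subsection{Sketch of a Deep Neural Network with Residual Connections}

\begin{proof}[Proof of Lemma \ref{lem:sketch}]
Give the matrices independent Poisson processes of rates $w_i=b_i^2B_i^2/(\tau_i^2S)$, which sum to $1$. At each arrival of process $i$, draw a fresh Gaussian vector and a symbol for $A_i$ as above. Let $\Omega$ consist of the processes and all the Gaussian vectors, and let $c_t$ list the symbols up to time $t$ in order of arrival. This gives (i).

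For $t>0$, the pair $(\Omega,c_t)$ determines independent matrices $\hat A_i$ that satisfy \eqref{eq:single} with $\nu=w_it$. Let $\Pi_i$ be the projection onto the Frobenius ball of radius $B_i$. Run the network with each map $H\mapsto A_iH$ replaced by $H\mapsto\hat A_i\Pi_i(H)$. Call the resulting values $G_v$ and the output $\hat F_t$. We claim that
\[
\E\|G_v-F_v\|^2\le\theta r_v^2,\qquad\text{where }\theta=\frac{\pi S}{2t}.
\]
This holds at the input. It passes through a nonlinearity by the Lipschitz property, and through a junction by the triangle inequality in $L^2$. At a matrix,
\[
G_v-F_v=A_i\big(\Pi_i(G_u)-F_u\big)+(\hat A_i-A_i)\Pi_i(G_u).
\]
Since $\hat A_i$ is unbiased and independent of $G_u$, the two terms are orthogonal in $L^2$. The map $\Pi_i$ is $1$-Lipschitz and fixes $F_u$, so \eqref{eq:single} gives
\[
\E\|G_v-F_v\|^2\le s_i^2\theta r_u^2+\frac{\pi b_i^2B_i^2}{2w_it}=\theta(s_i^2r_u^2+\tau_i^2)=\theta r_v^2 .
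\]
The claim follows by induction. At the last vertex it is the first inequality of (ii).

Let $\hat F_0$ be the output obtained when every $\hat A_i$ is $M_i$. With probability $1/e$ nothing arrives by time $1$, and then $\hat F_1=\hat F_0$. So the first inequality at $t=1$ implies the second.
\end{proof}

\subsection{Generalization Bound for Stem-Vine Networks}
\label{sec:mainproof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Fix the sample. By compactness, for each $\xi$ some network attains the supremum in $\Rad$. Let $f\in\mathbb R^n$ be its vector of losses, so that $n\Rad=\E\langle\xi,f\rangle$. Sketch this network, with $\Omega$ independent of $\xi$.

Put $t_0=0$ and $t_j=e^{2j-1}$ for $j\ge1$. Let $f_j$ be the vector of losses of $\hat F_{t_j}$, and let $\mu_j=\E[\xi\mid\Omega,c_{t_j}]$. Set $a^2=\pi R/(\lambda^2\Lambda)$. Lemma \ref{lem:sketch}, the Lipschitz bound on $\ell_\lambda$, and Lemma \ref{lem:signs} applied conditionally on $\Omega$ give
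\[
\E\|f-f_j\|^2\le a^2e^{1-2j},\qquad\E\|\mu_j\|^2\le2\Lambda t_j\qquad(j\ge0).
\]
The sequence $0=\mu_0,\mu_1,\dots,\mu_J,\xi$ is a martingale. Each increment has $L^2$ norm at most that of its endpoint. The increment leaving $\mu_j$ is orthogonal to $f_j$, because $f_j$ is a function of $(\Omega,c_{t_j})$. By Cauchy--Schwarz,
\begin{align*}
\E\langle\xi,f\rangle&=\sum_{j=1}^J\E\langle\mu_j-\mu_{j-1},f-f_{j-1}\rangle+\E\langle\xi-\mu_J,f-f_J\rangle\\
&\le J\,ea\sqrt{2\Lambda}+\sqrt n\,a\,e^{1/2-J}.
\end{align*}
As $n\ge3$, we can write $\frac12\log n=J+h$ with an integer $J\ge0$ and $h\in[\frac12,\frac32]$. On this interval $e^{h-1/2}\le2h$ by convexity, and $2\le\sqrt{2\Lambda}$. So the last term is at most $h\,ea\sqrt{2\Lambda}$, and
\[
2\Rad\le\frac{ea\sqrt{2\Lambda}\,\log n}{n}=e\sqrt{2\pi}\;\frac{\sqrt R\,\log n}{\lambda n}.
\]
This holds for every sample and all choices of $B_i,\tau_i$. Since $e\sqrt{2\pi}<7$, Lemma \ref{lem:margin} finishes the proof.
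\end{proof}

\subsection{Generalization Bound for ResNet}

\begin{proof}[Proof of Theorem \ref{thm:resnet}]
For $n\le2$, the right side of \eqref{eq:resnet} exceeds $1$. Otherwise apply Theorem \ref{thm:general} with $\tau_i=\hat\varepsilon_{v(i)}$. Then $R=r^2R_*$, and it remains to bound $r$.

(1) {\it The case $R_{\rm in}$.} Since $\sqrt{s_i^2+1}\le s_i+1$, induction gives $r_v\le\hat\varepsilon_v$. Hence $r\le1$.

(2) {\it The case $R_{\rm out}$.} It suffices to show $r\le10$. Follow the ratio $\gamma=r_v/\hat\varepsilon_v$ along the stem, starting from $0$. Nonlinearities leave it unchanged, and each of $A_1$ and $A_{34}$ adds at most $1$ to $\gamma^2$. Consider a block entered with ratio $\gamma$. Let $p$ and $q$ be the values of $\hat\varepsilon$ at the ends of its stem branch and its vine. Its second matrix has tolerance $p+q$, so the radii at these two ends satisfy
\[
r_{\rm stem}^2\le(\gamma^2+1)p^2+(p+q)^2,\qquad r_{\rm vine}^2\le(\gamma^2+1)q^2 .
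\]
The ratio after the block is therefore at most $\sqrt{\gamma^2+1}+1$. If the vine is an identity, then $p\ge q$, and Cauchy--Schwarz gives the better estimate
\[
\Big(\frac{r_{\rm stem}+r_{\rm vine}}{p+q}\Big)^2\le\frac{r_{\rm stem}^2/p+r_{\rm vine}^2/q}{p+q}\le\gamma^2+3 .
\]
In total, $\gamma^2$ receives increments summing to at most $2+3+13\cdot3=44$, and $\gamma$ receives three further increments of at most $1$. Postponing those three to the end can only increase the result. So $r\le\sqrt{44}+3<10$.
\end{proof}

\subsection{The Two Standard Lemmas}
\label{sec:standard}

\begin{proof}[Proof of Lemma \ref{lem:margin}]
Let $\Phi=\sup_{F\in\mathcal H}\big(\E\ell_\lambda(F(x),y)-\hat{\mathcal R}_\lambda(F)\big)$. The symmetrization inequality states that $\E\Phi\le2\E\Rad$ \cite[Chapter 3]{mohri}. McDiarmid's inequality \cite{mcdiarmid} concerns a function of $n$ independent variables that changes by at most $\beta$ when one variable is replaced. It states that the function exceeds its mean by more than $\beta\sqrt{n\log(1/\delta)/2}$ with probability at most $\delta$. Apply it to $\Phi-2\Rad$ with $\beta=3/n$, and recall that the ramp loss dominates the $0$-$1$ loss.
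\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:signs}]
Consider a value of $c$ with probability $p>0$, and let $\mu$ be the conditional mean of $\xi$ given that value. By Jensen's inequality,
\[
p\,e^{\|\mu\|^2}\le\E e^{\langle\mu,\xi\rangle}=\prod_l\cosh\langle\mu,\mathbf e_l\rangle\le e^{\|\mu\|^2/2}.
\]
Thus $p\,e^{\|\mu\|^2/2}\le1$. Summing over the values of $c$ gives $\E\exp(\|\E[\xi\mid c]\|^2/2)\le K$. Apply Jensen's inequality again.
\end{proof}

\subsection{Covering Bounds and the Norm Bound}

\begin{proof}[Proof of Proposition \ref{prop:cover}]
(a) For each unit $i$ and each possible input, fix a list of at most $\mathcal N_i$ weight settings whose outputs form an $\varepsilon_i$-cover. Given a network, go through its units in order of evaluation, replacing the weights of each by the best setting on the list for its current input. That list is determined by the earlier replacements, so at most $\prod_i\mathcal N_i$ networks can result. The $i$-th replacement moves the output of the unit by at most $\varepsilon_i$, and hence that of the network by at most $\kappa_i\varepsilon_i$.

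(b) Let $T\subseteq\mathcal H(X)$ be a maximal set with pairwise distances greater than $\varepsilon$. It is a finite $\varepsilon$-cover. Sketch a network realizing a uniformly random element of $T$, with $t=8\pi R/(\Lambda\varepsilon^2)$. By Markov's inequality, with probability at least $1-\frac14-\frac12$, the error is at most $\varepsilon/2$ and $N_t\le2t$. Given $\Omega$ with $N_t\le2t$, there are at most $e^{2t\Lambda}$ possible values of $\hat F_t$, each within $\varepsilon/2$ of at most one element of $T$. Hence $\frac14\le e^{2t\Lambda}/|T|$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:norm}]
By induction, $\|F_v\|\le p_v\|X\|$. If $A_i$ leads from $u$ to $v$, take $B_i=p_u\|X\|$ and $\tau_i^2=p_v^2b_i/s_i$. Then $S=\|X\|^2C$, where $C=\sum_ib_i/s_i$. Let $C_v$ be the part of this sum coming from the matrices evaluated up to and including $v$. Each of the three operations preserves $r_v^2\le p_v^2C_v$. Hence $r^2\le P^2C$ and $R\le\|X\|^2P^2C^2\Lambda$.
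\end{proof}

\subsection{Necessity of the Corrections}
\label{sec:counter}

Take $n=100$, $\delta=\frac12$, two classes, and all other widths equal to $d=2n^2$. Let $x$ be uniform on $\{\eta\mathbf e_1,\dots,\eta\mathbf e_d\}$ for a small $\eta>0$, and let $y$ be uniform and independent of $x$. Every classifier has error $\frac12$.

Let all nonlinearities be the identity. Let the reference matrices be $I$ for $A_1$ and the three vine matrices, and $0$ otherwise. Put $s_{34}=b_{34}=d$, and $s_i=1$, $b_i=\eta$ for $i\ne34$. With probability at least $\frac34$, the sample inputs are distinct. In that case the class contains a network with $A_i=M_i$ for $i\ne34$ and $A_{34}x_l=\eta\mathbf e_{y_l}$ for all $l$. Its empirical ramp risk at $\lambda=\eta$ is $0$.

Both $R_{\rm in}$ and $R_{\rm out}$ are $\mathcal O(\eta^2)$. Without the factor $2/\lambda$, the right side of \eqref{eq:resnet} would therefore be below $0.2$ for small $\eta$, and the inequality would fail.

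Now take instead $\lambda=1$ and $\sigma_{35}(z)=z/\eta$. The empirical ramp risk is again $0$, and every term of $R_{\rm out}$ is still $\mathcal O(\eta^2)$. So $R_{\rm out}$ cannot be used for arbitrary Lipschitz constants, even with the margin factor.

\section{Conclusion and Future Work}
\label{sec:conclusion}

The generalization bound for ResNet follows from an unbiased sketch of each matrix, a variance recursion, and a martingale decomposition of the Rademacher signs. Residual connections enter the argument only through the triangle inequality at junctions.

We leave two questions open. One is whether the factor $\log n$, which counts the scales in Section \ref{sec:mainproof}, can be removed from Corollary \ref{cor:norm}. The other is whether the improved dependence on depth survives when layers share a matrix, since a shared sketch is no longer independent of its input.

\begin{thebibliography}{99}
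\small
\bibitem{arora} S.~Arora, R.~Ge, B.~Neyshabur, and Y.~Zhang. Stronger generalization bounds for deep nets via a compression approach. ICML, 2018.

\bibitem{aav} A.~R. Asadi, E.~Abbe, and S.~Verd\'u. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018. arXiv:1806.03803.

\bibitem{bft} P.~L. Bartlett, D.~J. Foster, and M.~Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017. arXiv:1706.08498.

\bibitem{dg} A.~Daniely and E.~Granot. Generalization bounds for neural networks via approximate description length. NeurIPS, 2019. arXiv:1910.05697.

\bibitem{dudley} R.~M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. {\it Journal of Functional Analysis}, 1, 1967.

\bibitem{graf} F.~Graf, S.~Zeng, B.~Rieck, M.~Niethammer, and R.~Kwitt. On measuring excess capacity in neural networks. NeurIPS, 2022. arXiv:2202.08070.

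\bibitem{hlt} F.~He, T.~Liu, and D.~Tao. Why ResNet works? Residuals generalize. arXiv:1904.01367, 2019.

\bibitem{resnet} K.~He, X.~Zhang, S.~Ren, and J.~Sun. Deep residual learning for image recognition. CVPR, 2016.

\bibitem{hsu} D.~Hsu, Z.~Ji, M.~Telgarsky, and L.~Wang. Generalization bounds via distillation. ICLR, 2021. arXiv:2104.05641.

\bibitem{mcdiarmid} C.~McDiarmid. On the method of bounded differences. In {\it Surveys in Combinatorics}, 1989.

\bibitem{mohri} M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar. {\it Foundations of Machine Learning}. MIT Press, second edition, 2018.

\bibitem{nbs} B.~Neyshabur, S.~Bhojanapalli, and N.~Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. ICLR, 2018. arXiv:1707.09564.

\bibitem{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. {\it S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.

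\bibitem{pv} Y.~Plan and R.~Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. {\it IEEE Transactions on Information Theory}, 59, 2013.

\bibitem{shamir} O.~Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

\bibitem{talagrand} M.~Talagrand. How much are increasing sets positively correlated? {\it Combinatorica}, 16, 1996.

\bibitem{weima} C.~Wei and T.~Ma. Data-dependent sample complexity of deep neural networks via Lipschitz augmentation. NeurIPS, 2019. arXiv:1905.03684.

\bibitem{qjl} A.~Zandieh, M.~Daliri, and I.~Han. QJL: 1-bit quantized JL transform for KV cache quantization with zero overhead. Preprint, 2024.

\bibitem{ztl} R.~Zhou, C.~Tian, and T.~Liu. Stochastic chaining and strengthened information-theoretic generalization bounds. arXiv:2201.12192, 2022.
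\end{thebibliography}

\end{document}
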